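# Iterative matched-filtering with local searches: fingerprint recovery under a single-voxel embedding condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative reconstruction in Magnetic Resonance Fingerprinting (MRF) repeatedly searches a large dictionary. The recovery theorem for CoverBLIP permits approximate searches, but it needs bi-Lipschitz constants with $\beta<2\alpha$ and a search precision of order $\alpha/\|\mathcal A\|^2$. We weaken the first requirement and remove the second by modifying the iteration. Each voxel is compared only with stored neighbours of its current fingerprint, and a random fraction of the voxels is updated. For any finite dictionary and suitable parameters, the iterates converge linearly in mean square, up to the noise level, whenever $\beta_1<2\alpha$. Here $\beta_1$ is the upper embedding constant for changes to a *single voxel*, and $\beta/\alpha$ may be arbitrarily large. For fixed doubling dimension, margin $2-\beta_1/\alpha$ and ratio $\beta/\alpha$, a search takes $O(\log(2\|\mathcal A\|^2/\alpha))$ correlations, whatever the dictionary size. For general linear operators the constant 2 is optimal unless NP has randomized quasi-polynomial algorithms: for each $\nu>0$, one fixed dictionary makes noiseless recovery intractable under $\beta\le(2+\nu)\alpha$.

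## 1. Introduction

MRF [3] estimates tissue parameters by matching the time course of every voxel to a dictionary of simulated responses. Because the data are undersampled, the BLIP algorithm [4] alternates this matching with gradient steps. Golbabaee, Chen, Wiaux and Davies [1] accelerated BLIP with $(1+\epsilon)$-approximate cover tree searches.

Their main theorem [1, Section 5] considers a forward operator $\mathcal A$ with bi-Lipschitz constants $\alpha\le\beta$ on the model, and a step size that shrinks adaptively by a factor $\zeta>1$. It gives stable recovery at the linear rate $\sqrt{\zeta\beta/\alpha-1}+\delta$ if, for some $\delta\in[0,1)$,

$$\sqrt{2\epsilon+\epsilon^2}\le\delta\sqrt\alpha/\|\mathcal A\|\qquad\text{and}\qquad\zeta\beta<(2-2\delta+\delta^2)\alpha.\tag{1}$$

(We quote the first inequality as it is used in their proof.)

Both conditions are restrictive. The ratio $\|\mathcal A\|^2/\alpha$ is at least the undersampling factor for single-coil Cartesian data, and the resulting bound on the search cost is a power of this ratio. The second condition fails for every such acquisition that samples the k-space centre in each frame and undersamples by at least two.

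We improve this theorem in three ways.

- **Search precision.** A local search gives the same convergence factor with no condition on $\|\mathcal A\|$. Its cost is at most logarithmic in $\|\mathcal A\|^2/\alpha$ and, for a given doubling dimension, is bounded independently of the dictionary size.
- **Embedding condition.** Partial updates replace $\beta<2\alpha$ by $\beta_1<2\alpha$. The ratio $\beta/\alpha$ then affects only the parameters and the running time.
- **Optimality.** Unless NP has randomized quasi-polynomial algorithms, no polynomial-time method for general linear operators and finite dictionaries can replace 2 by a larger constant. This holds even with full access to a dictionary of constant size.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 concludes. The proofs are in the supplementary materials.

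## 2. Related works

For iterative projected gradient (IPG) with exact projections, Blumensath [5] proved recovery under $\beta<1.5\alpha$. Golbabaee and Davies [2] improved this to $\beta<2\alpha$, also for additive search errors that tend to zero. They showed that IPG with an arbitrary $(1+\epsilon)$-oracle needs a spectral-norm condition, and noted that a modified algorithm avoiding it would be desirable [2, Remark 6]. Hegde, Indyk and Schmidt [6] avoid it for structured sparsity, using an additional "head" oracle and a higher-order isometry assumption. Recent guarantees for generalized projections [7] assume a restricted isometry together with a restricted Lipschitz property of the projection.

The closest precedent for our embedding condition is due to Jain, Tewari and Dhillon [8]. For sparse vectors, they showed that replacing few coordinates at a time requires only a low-order upper constant to be less than twice the lower constant. We carry this idea to products of dictionary cones, using the expected separable bounds of Richtárik and Takáč [9].

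Our neighbour lists are a form of navigating nets [10]. Their key property is a version of the shortcut reachability of Indyk and Xu [11]; see [12] for recent query bounds. Those works solve a nearest neighbour problem. We make just one move per gradient step, over a truncated range of scales, and do not require it to produce an approximate nearest neighbour.

Conditional lower bounds for sparse regression in terms of restricted eigenvalues appear in [13, 14]. They concern prediction error and excess sparsity. Our reduction uses standard tools from probabilistically checkable proofs: isolation [15], low-degree testing and its list-decoding form [16, 17], vanishing certificates [18], and the idea of canonical proofs [19]. Its last step combines the composition pattern of [20, 21] with a variant of CountSketch [22].

## 3. MRF imaging model

An image is a matrix $X\in\mathbb C^{n\times L}$ whose rows $X_v$ are the voxels. We use Euclidean norms and real inner products, and $\|\mathcal A\|$ is the spectral norm of the linear operator $\mathcal A$. The dictionary $D\subset\mathbb C^L$ is a finite set of at least two unit vectors, called atoms. Put

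$$\operatorname{cone}(D)=\{\gamma a:\gamma\ge0,\ a\in D\},\qquad\mathcal C=\operatorname{cone}(D)^n.$$

Let $\mathcal A_vx$ denote $\mathcal A$ applied to the image with row $x$ at voxel $v$ and zeros elsewhere.

**Definition 1.** The embedding constants $\alpha,\beta,\beta_1$ are the best constants such that

$$\alpha\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\qquad(X,X'\in\mathcal C),$$

$$\|\mathcal A_v(x-x')\|^2\le\beta_1\|x-x'\|^2\qquad(x,x'\in\operatorname{cone}(D),\ 1\le v\le n).$$

We assume $\alpha>0$. The definitions and the Cauchy–Schwarz inequality give

$$\alpha\le\beta_1\le\beta\le\min\{n\beta_1,\|\mathcal A\|^2\}.$$

Given data $Y$, let $X_0$ minimize $\|Y-\mathcal AX\|$ over $\mathcal C$, and put $w=\|Y-\mathcal AX_0\|$, as in [1].

## 4. Accelerated reconstruction with local searches

### 4.1 Neighbour lists

Let $\dim D$ be the doubling dimension: every ball in $D$ is covered by $2^{\dim D}$ balls of half the radius. Let $d_{\min}$ and $d_{\max}$ be the extreme distances between distinct atoms, and put $\Delta=d_{\max}/d_{\min}$.

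For each integer $i$, choose $S_i\subseteq D$ so that its points are more than $2^{-i}$ apart and every atom is within $2^{1-i}$ of $S_i$. Maximal separated subsets have these properties, as do cover tree levels at dyadic scales. For a parameter $\eta\in(0,1]$, store the lists

$$N_i(a)=\{a'\in S_i:\|a'-a\|\le10\cdot2^{-i}/\eta\}.$$

Only the levels $i(t)=\lceil\log_2(4/(\eta t))\rceil$ with $t\in[d_{\min},d_{\max}]$ are needed.

### 4.2 Complexity and accuracy of the local search

The search receives a query $z$, the current value $x=\gamma a$ together with its atom $a$, a radius $T\ge0$, and a depth $\theta\in(0,1)$. Put $t_+=\min\{2,2T/\gamma\}$, with $t_+=2$ when $\gamma=0$. The candidates are

$$\mathcal N=\{a\}\cup\bigcup_{t\in[\theta t_+,\,t_+]\cap[d_{\min},\,d_{\max}]}N_{i(t)}(a).$$

The search selects $\hat a\in\mathcal N$ maximizing $\langle z,\hat a\rangle$ and returns $\max\{\langle z,\hat a\rangle,0\}\,\hat a$. This is an exact projection of $z$ onto $\operatorname{cone}(\mathcal N)$.

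**Proposition 2.** *We have*

$$|\mathcal N|\le1+(40/\eta)^{\dim D}\bigl(2+\log_2\min\{\Delta,1/\theta\}\bigr).$$

*For every $x_0\in\operatorname{cone}(D)$ with $\|x-x_0\|\le T$, some $x'\in\operatorname{cone}(\mathcal N)$ satisfies*

$$\|x'-x_0\|\le\max\{\eta\|x-x_0\|,\,4\theta T\}.$$

The error $x'-x_0$ is a difference of two model points. Its effect on the measurements is therefore controlled by the restricted constant $\beta$, which is why no condition on $\|\mathcal A\|$ will be needed.

### 4.3 The algorithm

**Algorithm 1.** The parameters are $p,\eta\in(0,1]$ and $\zeta>1$. Start from $X^0=0$, with an arbitrary atom $a^0$ stored in every voxel. Set

$$\mu=\|\mathcal A_1a^0\|^{-2},\qquad\Lambda=\min\{n,\mu\|\mathcal A\|^2\},\qquad\theta=\frac{\eta}{12\sqrt\Lambda}.$$

At iteration $k$, put $r_k=\|Y-\mathcal AX^k\|$ and start from $\mu_k=\mu_{k-1}$, where $\mu_{-1}=\mu$.

1. Compute $Z=X^k-\mu_k\mathcal A^H(\mathcal AX^k-Y)$.
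2. For each $v$, obtain $\hat X_v$ by the local search with query $Z_v$, current value $X_v^k$, depth $\theta$ and radius
$$T_v=\min\{2\|Z_v-X_v^k\|,\ 3\sqrt\mu\,r_k\}.$$
3. Put $U=\hat X-X^k$. Divide $\mu_k$ by $\zeta$ and return to step 1 unless
$$\mu_k\Bigl((1-p)\sum_v\|\mathcal A_vU_v\|^2+p\|\mathcal AU\|^2\Bigr)\le\|U\|^2.\tag{2}$$
4. Independently for each voxel, accept $\hat X_v$ and its atom with probability $p$. Otherwise keep the old value and atom. The result is $X^{k+1}$.

For $p=1$ the algorithm is deterministic, and (2) is the step-size test of [1] with equality allowed.

## 5. Convergence and its limits

Write $\bar\beta=(1-p)\beta_1+p\beta$.

**Theorem 3.** *Put $\delta=\eta\sqrt{2\beta/\alpha}$ and assume*

$$\rho:=\sqrt{\zeta\bar\beta/\alpha-1}+\delta<1.$$

*Then Algorithm 1 satisfies, for all $k\ge0$,*

$$\bigl(\mathbb E\|X^k-X_0\|^2\bigr)^{1/2}\le\bigl(1-p(1-\rho^2)\bigr)^{k/2}\,\frac{\|\mathcal AX_0\|}{\sqrt\alpha}+\frac{2w}{(1-\rho)\sqrt\alpha}.\tag{3}$$

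*The step size shrinks at most $\lceil\log_\zeta2\rceil$ times in the whole run. Each search computes at most*

$$1+(40/\eta)^{\dim D}\Bigl(2+\log_2\min\bigl\{\Delta,\ 12\sqrt\Lambda/\eta\bigr\}\Bigr)\tag{4}$$

*correlations, where $\Lambda\le\min\{n,\|\mathcal A\|^2/\alpha\}$.*

**Remark 4.** Suppose only the second condition in (1) holds, with $\delta\in(0,1)$. Take $p=1$ and $\eta=\delta/2$. The convergence factor is then no worse than in [1]. For fixed $\delta$ and $\dim D$, the guarantees compare as follows.

| | CoverBLIP [1] | Theorem 3 |
|---|---|---|
| Search parameter | $\epsilon=O(\alpha/\Vert\mathcal A\Vert^2)$ | $\eta$ constant |
| Cost of a search | $O(\log\Delta)+(\Vert\mathcal A\Vert^2/(\delta^2\alpha))^{O(\dim D)}$ | $O(1+\log\min\{\Delta,n,\Vert\mathcal A\Vert^2/\alpha\})$ |
| Coefficient of $w/(1-\rho)$ | $2\sqrt\beta/\alpha+\delta/\sqrt\alpha$ | $2/\sqrt\alpha$ |

The price is a transient prefactor larger by at most $\sqrt2$, and storage of at most $(40/\eta)^{\dim D}(2+\log_2\Delta)$ indices per atom.

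**Remark 5.** Partial updates also help with the oracle of [1]. Let $\mathcal C$ be any product of closed sets containing zero. Start from any $\mu\in[1/\beta_1,1/\alpha]$ and use a $(1+\epsilon)$-approximate projection in step 2. Then (3) holds with $\delta=\sqrt{2\epsilon+\epsilon^2}\,\|\mathcal A\|/\sqrt\alpha$, provided $\rho<1$. With a single factor this hypothesis is exactly (1).

**Corollary 6.** *Suppose $\beta_1\le(2-\nu)\alpha$ with $0<\nu\le1$. Let $\kappa\ge\beta/\alpha$; the value $\kappa=2n$ is always allowed. Choose*

$$\zeta=1+\nu/8,\qquad p=\frac{\nu}{4\kappa},\qquad\eta=\frac{\nu}{12\sqrt\kappa}.$$

*For $0<\tau<1$, after $O(\kappa\nu^{-2}\log(2\kappa/\tau))$ iterations the root-mean-square error is at most*

$$\tau\|X_0\|+\frac{16w}{\nu\sqrt\alpha}.$$

*For fixed $\nu$, rational data and a cone given by rational generators, this accuracy is attainable in randomized polynomial time.*

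**Example 7.** Consider single-coil Cartesian sampling with the unitary Fourier transform and $m$ samples per frame. Every Fourier entry has modulus $n^{-1/2}$, so $\beta_1=m/n$. For a restricted isometry with bounds $(1\pm\delta_0)m/n$, the condition $\beta<2\alpha$ translates to $\delta_0<1/3$. Corollary 6 needs only the lower bound, with $\delta_0<1/2$.

Now start from such a pattern and add fewer than $(1-2\delta_0)m$ samples per frame, so that every frame contains the k-space centre. The constant $\alpha$ cannot decrease, and $\beta_1<2\alpha$ still holds. However, a spatially constant image now has all its energy measured, so $\beta=1$. Thus $\beta/\alpha$ is at least the undersampling factor. Once this factor reaches two, (1) fails even for exact searches, while Corollary 6 continues to apply.

The next theorem shows that, for general operators, Corollary 6 stops at the right constant.

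**Theorem 8.** *For every $\nu>0$ there are a finite dictionary $D_\nu$, whose cone has rational generators, and a constant $\tau_\nu>0$ with the following property. Consider inputs consisting of*

- *a rational orthogonal projector $\mathcal A$ with $\alpha\ge1/(2+\nu)$ on $\operatorname{cone}(D_\nu)^n$;*
- *exact data $Y=\mathcal AX_0$, where $X_0\in\operatorname{cone}(D_\nu)^n$.*

*Suppose a randomized polynomial-time algorithm finds, on every such input and with probability at least $2/3$, an image within $\tau_\nu\|X_0\|$ of $X_0$. Then every problem in NP has a randomized algorithm running in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.*

These instances satisfy $\beta_1\le\beta\le\|\mathcal A\|^2\le(2+\nu)\alpha$. Hence the threshold stays at 2 even if the spectral norm is used as the upper constant.

## 6. Conclusions and future directions

Local searches and partial updates give stable recovery under $\beta_1<2\alpha$, with a search cost governed by the intrinsic dimension of the dictionary. Under the complexity assumption of Theorem 8, the constant is optimal for general operators.

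The hard instances use neither Fourier sampling nor Bloch responses, so those structures might allow a larger constant. The boundary case $\beta_1=2\alpha$ is not settled here. The constants in (4) have not been optimized, and we have not tested the method on scanner data.

# Supplementary materials

## A. Proof of the convergence results

### A.1 Proof of Proposition 2

Apply the doubling property $\lceil\log_2(20/\eta)\rceil$ times to the ball defining $N_i(a)$. This covers it by at most $(40/\eta)^{\dim D}$ balls of radius at most $2^{-i-1}$. Each contains at most one point of $S_i$. The admissible values of $t$ differ by a factor of at most $\min\{\Delta,1/\theta\}$, which bounds the number of levels and proves the first claim.

Write $x_0=\gamma_0a_0$, $e=\|x-x_0\|$ and $t=\|a-a_0\|$. Since $|\gamma-\gamma_0|\le e$, the triangle inequality gives $\gamma t\le2e$ and $\gamma_0t\le2e$. In particular $t\le t_+$.

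If $t\le\theta t_+$, take $x'=\gamma_0a$. Then

$$\|x'-x_0\|\le\theta(\gamma+T)t_+\le4\theta T.$$

Otherwise level $i=i(t)$ is searched, and $4/(\eta t)\le2^i<8/(\eta t)$. Choose $a'\in S_i$ with $\|a'-a_0\|\le2^{1-i}\le\eta t/2$. Then

$$\|a'-a\|\le(8/\eta+2)2^{-i}\le10\cdot2^{-i}/\eta,$$

so $a'\in\mathcal N$. The point $x'=\gamma_0a'$ satisfies $\|x'-x_0\|\le\eta\gamma_0t/2\le\eta e$. ∎

### A.2 Proof of Theorem 3

**Step sizes.** Definition 1 gives $1/\beta_1\le\mu\le1/\alpha$. The hypothesis gives $\beta_1\le\bar\beta<2\alpha$. Test (2) passes whenever $\mu_k\le1/\bar\beta$. Therefore

$$(\zeta\bar\beta)^{-1}\le\mu_k\le\mu,$$

and there are at most $\lceil\log_\zeta2\rceil$ shrinkages. Proposition 2 gives (4).

Condition on the state at iteration $k$. Write $X=X^k$, $r=r_k$ and $R=r+w$, and let $\mu_k$ be the accepted step size. Note that $w\le r$ and $\|\mathcal A(X-X_0)\|\le R$.

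**A comparison image.** We construct $X'\in\mathcal C$ with

$$\|\hat X-Z\|\le\|X'-Z\|,\qquad\|\mathcal A(X'-X_0)\|\le\delta R.\tag{5}$$

Put $e_v=\|X_v-(X_0)_v\|$. Since $\mu>1/(2\alpha)$, we have

$$e_v\le R/\sqrt\alpha\le3\sqrt\mu\,r.$$

If $e_v>T_v$, it follows that $e_v>2\|Z_v-X_v\|$. Hence

$$\|(X_0)_v-Z_v\|\ge\|X_v-Z_v\|\ge\|\hat X_v-Z_v\|,$$

and we set $X'_v=(X_0)_v$. If $e_v\le T_v$, let $X'_v$ be the point given by Proposition 2. It belongs to the cone that was searched. In both cases the first inequality in (5) holds voxel by voxel.

The definition of the radii gives

$$\sum_vT_v^2\le\min\{4\mu^2\|\mathcal A\|^2r^2,\ 9n\mu r^2\}\le9\Lambda\mu r^2.$$

Consequently,

$$\|X'-X_0\|^2\le\eta^2\|X-X_0\|^2+16\theta^2\sum_vT_v^2\le\frac{\eta^2R^2}{\alpha}+\eta^2\mu r^2\le\frac{2\eta^2R^2}{\alpha}.$$

The upper embedding bound completes the proof of (5).

**Expected progress.** Let $G=\mathcal A^H(\mathcal AX-Y)$ and define

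$$\begin{aligned}Q(V)&=r^2+2\langle G,V-X\rangle+\mu_k^{-1}\|V-X\|^2\\&=\|Y-\mathcal AV\|^2+\mu_k^{-1}\|V-X\|^2-\|\mathcal A(V-X)\|^2.\end{aligned}$$

Independence in step 4 and test (2) give

$$\begin{aligned}\mathbb E\,r_{k+1}^2&=r^2+2p\langle G,U\rangle+p^2\|\mathcal AU\|^2+p(1-p)\sum_v\|\mathcal A_vU_v\|^2\\&\le(1-p)r^2+pQ(\hat X).\end{aligned}\tag{6}$$

Up to an additive constant, $Q(V)$ equals $\|V-Z\|^2/\mu_k$. Thus $Q(\hat X)\le Q(X')$. Put $\rho_0=\sqrt{\zeta\bar\beta/\alpha-1}$. The lower embedding bound and (5) yield

$$\begin{aligned}Q(\hat X)&\le\|Y-\mathcal AX'\|^2+\rho_0^2\|\mathcal A(X'-X)\|^2\\&\le(w+\delta R)^2+\rho_0^2(1+\delta)^2R^2.\end{aligned}\tag{7}$$

Since $\rho_0<1-\delta$, we have $\rho_0(2+\delta)\le2$. This implies $\delta^2+\rho_0^2(1+\delta)^2\le\rho^2$. The triangle inequality in $\mathbb R^2$ now bounds (7) by

$$(w+\rho R)^2=\bigl(\rho r+(1-\rho)W\bigr)^2,\qquad W=\frac{1+\rho}{1-\rho}\,w.$$

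**Iteration.** Take full expectations and put $\bar r_k=(\mathbb E\,r_k^2)^{1/2}$. By (6) and Minkowski's inequality,

$$\bar r_{k+1}^2\le(1-p)\bar r_k^2+p\bigl(\rho\bar r_k+(1-\rho)W\bigr)^2.$$

If $\bar r_k\le W+s$ with $s\ge0$, the triangle inequality in $\mathbb R^2$ gives

$$\bar r_{k+1}\le W+s\sqrt{1-p+p\rho^2}.$$

Initially $\bar r_0=\|Y\|\le W+\|\mathcal AX_0\|$. Finally, $\sqrt\alpha\,\|X^k-X_0\|\le r_k+w$ and $W+w=2w/(1-\rho)$. This proves (3). ∎

### A.3 Proof of Remark 5 and Corollary 6

A $(1+\epsilon)$-approximate projection satisfies

$$\|\hat X-Z\|^2\le\|X_0-Z\|^2+(2\epsilon+\epsilon^2)\|X-Z\|^2.$$

With $\delta$ as in Remark 5, and using $\mu_k\le1/\alpha$, we obtain

$$Q(\hat X)\le Q(X_0)+\delta^2r^2\le w^2+(\rho_0^2+\delta^2)R^2.$$

This is at most the last expression in (7), and the rest of the proof is unchanged.

For Corollary 6, the chosen parameters give $\zeta\bar\beta\le(2-\nu/2)\alpha$ and $\delta\le\nu/8$. Hence $\rho\le1-\nu/8$ and $p(1-\rho^2)\ge\nu^2/(32\kappa)$. Apply (3) with $\|\mathcal AX_0\|\le\sqrt{\kappa\alpha}\,\|X_0\|$.

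For the bit complexity, decrease $\nu$ to a power of $1/2$ and let $\kappa\in[2n,4n]$ be a power of two. Use exhaustive searches, which is Remark 5 with $\epsilon=0$. Projection onto the ray of a rational generator is a rational operation. Each iteration multiplies a common denominator of the iterate by an integer of polynomial length, and increases magnitudes by at most a polynomial number of bits. All numbers therefore have polynomial length. ∎

## B. Proof of Theorem 8

We encode a Boolean problem with a unique solution by polynomials on lines over a finite field. We then hash these polynomials into a fixed dictionary. The kernel of $\mathcal A$ will hide the solution while making an angle of nearly $45^\circ$ or more with every model difference.

Auxiliary notation is local to this section. Fix a power of two $K\ge4$, to be chosen large in terms of $\nu$. Write $[K]=\{1,\dots,K\}$.

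### B.1 Tools

An *incidence* in $\mathbb F_q^m$ is a pair $(\ell,x)$, where $\ell$ is an affine line and $x\in\ell$. Points, lines and incidences are sampled uniformly. We use three known results.

**Isolation [15].** There is a randomized polynomial-time map from formulas to circuits that preserves unsatisfiability. It sends a satisfiable formula with $N_0$ variables to a circuit with exactly one satisfying input with probability $\Omega(1/N_0)$.

**Low-degree test** (a weak form of [17, Theorem 1.5]). For every $\varepsilon>0$ there are $\varepsilon'>0$ and $C$ such that the following holds for all $m\ge2$, $g\ge1$ and $q\ge Cg$. Assign a polynomial $f_\ell$ of degree at most $g$ to each line. If $f:\mathbb F_q^m\to\mathbb F_q$ satisfies $f(x)=f_\ell(x)$ on at least a fraction $\varepsilon$ of the incidences, then $f$ agrees with a polynomial of total degree at most $g$ on at least a fraction $\varepsilon'$ of the points.

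**Schwartz–Zippel lemma.** A nonzero polynomial of total degree $g$ over $\mathbb F_q$ vanishes on at most a fraction $g/q$ of the points.

### B.2 An encoding with a unique solution

Circuit satisfiability reduces, preserving the number of solutions, to a system

$$b_k=1-b_ib_j\quad\text{for }(i,j,k)\in\Gamma,\qquad b_i\in\{0,1\}.\tag{8}$$

Indeed, use one variable per wire of a NAND circuit. Force the output $b_o$ to be 1 by adding a variable $b'$ with $b'=1-b_ob_o$ and $b_o=1-b_ob'$. After padding with extra gates, the variables are indexed by $\{0,1\}^s$.

Put $m=3s$ and $g=5s$. Choose a prime $q\in[C_Kg,2C_Kg]$, where $C_K\ge K$ is a sufficiently large constant, and write $\mathbb F=\mathbb F_q$. Split $x\in\mathbb F^m$ into blocks $x^{(1)},x^{(2)},x^{(3)}$ of length $s$. Let $\widetilde\Gamma$ and $\mathrm{eq}$ be the multilinear extensions of the indicators of $\Gamma$ and of equality.

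The *basic unknowns* are polynomials $f_1,f_2,f_3$ and $Q_{c,i}$, for $1\le c\le4$ and $1\le i\le m$. Each basic unknown $B$ comes with further unknowns $B_i$ and $B_{ij}$, for $1\le i,j\le m$. Together they form a tuple $F$ of $t=O(s^3)$ polynomials in $x$. Below, a *tuple* always has $t$ components of total degree at most $g$. Define

$$\begin{aligned}E_1&=f_1^2-f_1,&E_2&=\mathrm{eq}(x^{(1)},x^{(2)})(f_1-f_2),\\E_3&=\mathrm{eq}(x^{(1)},x^{(3)})(f_1-f_3),&E_4&=\widetilde\Gamma(x)(f_3-1+f_1f_2).\end{aligned}$$

Write $\partial_y$ for the derivative in direction $y$. Impose the following identities in $(x,y)$.

1. $\partial_yB=\sum_iy_iB_i$ and $\partial_yB_i=\sum_jy_jB_{ij}$ for every basic $B$.
2. For $B=f_a$: $B_{ii}=0$ for all $i$, and $B_i=0$ for $i$ outside block $a$.
3. For $B=Q_{c,i}$: $B_{jj}=0$ for $j<i$.
4. $E_c=\sum_i(x_i^2-x_i)Q_{c,i}$ for $1\le c\le4$.

**Lemma 9.** *The tuples satisfying these identities are in bijection with the solutions of (8). The solution is given by the values of $f_1$ on the Boolean cube.*

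*Proof.* The first identities say that $B_i$ and $B_{ij}$ are the partial derivatives of $B$. The characteristic exceeds $g$. Thus the second identities say that $f_a$ is multilinear and depends only on block $a$. The third say that $Q_{c,i}$ has degree at most one in each $x_j$ with $j<i$. The fourth force every $E_c$ to vanish on $\{0,1\}^m$. Hence $f_1,f_2,f_3$ are copies of the multilinear extension of one solution of (8).

Conversely, a solution determines $f_1,f_2,f_3$, and then $\deg E_c\le5s$. Divide $E_c$ by $x_1^2-x_1$, divide the remainder by $x_2^2-x_2$, and continue. The quotients satisfy the degree restrictions. The last remainder is multilinear and vanishes on the cube, so it is zero.

For uniqueness, suppose $\sum_i(x_i^2-x_i)Q_i=0$, where the $Q_i$ obey these restrictions and are not all zero. Take the least $i$ with $Q_i\ne0$. Its term has degree at least two in $x_i$, while every later term has degree at most one in $x_i$. This is impossible. ∎

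A *label* of a line $\ell$ is a map $\sigma:\ell\to\mathbb F^t$ whose components have degree at most $g$ along $\ell$. Distinct labels of a line agree at no more than $g$ points. The identities involve only $x$, $y$, $F(x)$ and $\partial_yF(x)$. They can therefore be evaluated on a label when $x\in\ell$ and $y$ is parallel to $\ell$. Call the label *valid* if they hold for all such $x,y$.

From now on suppose (8) has exactly one solution, with tuple $F^*$. Its restrictions $\sigma_\ell^*$ to lines are valid. Any other tuple violates an identity of degree at most $3g$ in $(x,y)$. By Schwartz–Zippel, conditioned on $y\ne0$, its restriction is valid on at most a fraction $6g/q$ of the lines.

### B.3 Wrong values have little agreement

**Lemma 10.** *Let $P:\mathbb F^m\to\mathbb F^t$ satisfy $P(x)\ne F^*(x)$ for all $x$. For any choice of valid labels $\sigma_\ell$,*

$$\Pr_{(\ell,x)}[\sigma_\ell(x)=P(x)]\le1/K.$$

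*Proof.* We first show that there is $\varepsilon_1>0$, depending only on $K$, with the following property:

> If $P':\mathbb F^m\to\mathbb F^t$ agrees with the labels on at least a fraction $1/(2K)$ of the incidences, then it agrees with some tuple on at least a fraction $\varepsilon_1$ of the points.

Consider the scalar function $(x,z)\mapsto z\cdot P'(x)$ on $\mathbb F^{m+t}$. At least half of the lines in this space project onto a line $\ell$ of $\mathbb F^m$. Assign to such a line the function $z\cdot\sigma_\ell(x)$, which has degree at most $g+1$ along it. Assign zero to the other lines. The projected incidence is uniform, so the agreement is at least $1/(4K)$.

The low-degree test gives a polynomial $V(x,z)$ of degree at most $g+1$ with agreement at least a constant, which we call $2\varepsilon_1$. For each $x$, either $V(x,z)=z\cdot P'(x)$ identically in $z$, or the two agree for at most a fraction $(g+1)/q\le\varepsilon_1$ of the $z$. The identity thus holds for at least a fraction $\varepsilon_1$ of the $x$. The coefficients of the monomials $z_1,\dots,z_t$ in $V$ form the required tuple.

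Now select tuples greedily, as long as one agrees with $P$ on a set of previously uncovered points of density at least $\varepsilon_1/2$. Mark those points as covered. At most $2/\varepsilon_1$ tuples are selected, and none is $F^*$.

Define $P'(x)=(x_1^{g+1},0,\dots,0)$ at covered points and $P'(x)=P(x)$ elsewhere. Every tuple agrees with $P'$ on a fraction less than $\varepsilon_1/2+(g+1)/q\le\varepsilon_1$. By the property above, agreements between $P$ and the labels at uncovered points have probability less than $1/(2K)$.

An agreement at a covered point implies $\sigma_\ell(x)=G(x)$ for a selected tuple $G$. The equality $\sigma_\ell=G|_\ell$ holds on at most a fraction $6g/q$ of the lines, because $\sigma_\ell$ is valid. On every other line the two agree at no more than $g$ points. These agreements have total probability at most $14g/(\varepsilon_1q)$, which is at most $1/(2K)$ for large $C_K$. ∎

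### B.4 The dictionary and the operator

Let $e_j$ be the standard basis vectors of $\mathbb R^K$, and put

$$u_{j,j'}=e_j(e_{j'}-\mathbf 1/K)^T\in\mathbb R^{K\times K}.$$

Each of these matrices has squared norm $1-1/K$, and distinct ones have nonpositive inner product. The dictionary consists of the normalizations of the generators

$$(K,\,u_{j,j_1},\dots,u_{j,j_K})\in\mathbb R^{1+K^3},\qquad j,j_1,\dots,j_K\in[K].\tag{9}$$

We call $j$ the *symbol* of the generator. The dictionary depends only on $K$.

Fix two families of 4-wise independent uniform hash functions into $[K]$. One is defined on $\mathbb F^t$ and the other on the set of all labels of all lines. Polynomials of degree at most three over a binary field, truncated to $\log_2K$ bits, give families of size polynomial in their domains.

There is one voxel for each choice of

$$v=(x,\ell_1,\dots,\ell_K,c,h_1,\dots,h_K),$$

where the lines $\ell_i$ pass through $x$, the function $c$ is in the first family, and the $h_i$ are in the second. Repetitions are allowed. Let $n$ be the number of voxels. Expectations below refer to a uniform voxel.

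Let $\phi=(\phi_\ell(\sigma))$ be a real array indexed by lines and their valid labels, and put $\omega_\ell=\|\phi_\ell\|$. Define the image $\mathcal S\phi$ to have row $(0,\psi_1,\dots,\psi_K)$ at $v$, where

$$\psi_i=\sum_\sigma\phi_{\ell_i}(\sigma)\,u_{c(\sigma(x)),\,h_i(\sigma)}.$$

The rows of $\psi_i$ sum to zero, so $\langle\psi_i,u_{j,j'}\rangle=\psi_i(j,j')$. The vectors $e_{h_i(\sigma)}-\mathbf 1/K$ are centred and pairwise independent. Therefore

$$\mathbb E_{h_i}\|\psi_i(j,\cdot)\|^2=(1-1/K)\sum_{\sigma:\,c(\sigma(x))=j}\phi_{\ell_i}(\sigma)^2.\tag{10}$$

Summing gives

$$\|\mathcal S\phi\|^2=n(K-1)\,\mathbb E_\ell\,\omega_\ell^2.\tag{11}$$

Thus $\mathcal S^T\mathcal S=\varsigma I$ for a rational $\varsigma>0$. Define the orthogonal projector

$$\mathcal A=I-\varsigma^{-1}\mathcal S\mathcal S^T,$$

and let every row of $Y$ be $(K,0,\dots,0)$.

Each line has $q^{t(g+1)}$ labels. Hence $\mathcal A$ and $Y$ can be written down in time $2^{O_K(s^5)}$, without knowing a solution of (8).

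Let $\phi_\ell^*$ be the indicator of $\sigma_\ell^*$, and put $X_0=Y+\mathcal S\phi^*$. Each row of $X_0$ is a generator (9), with symbol $c(F^*(x))$. Thus $X_0\in\mathcal C$. Since $\mathcal S^TY=0$, we also have $\mathcal AX_0=Y$.

### B.5 The embedding constant

For each voxel define

$$\begin{aligned}M_i&=\max_j\ \max_{j'\ne j''}\ \min\{|\psi_i(j,j')|,\,|\psi_i(j,j'')|\},\\J&=\max_{j\ne c(F^*(x))}\ \frac1K\sum_i\|\psi_i(j,\cdot)\|.\end{aligned}$$

The quantities $M_i$ will control pairs of generators with the same symbol, and $J$ will control pairs with different symbols.

**Lemma 11.** *If $\mathbb E_\ell\,\omega_\ell^2=1$, then $\mathbb EM_i^2\le3K^{-1/2}$ and $\mathbb EJ^2=O(K^{-1/6})$, with an absolute implied constant.*

*Proof.* For $j'\ne j''$ and $h$ uniform in $[K]$, put $\xi=\mathbf 1_{h=j'}-1/K$ and $\xi'=\mathbf 1_{h=j''}-1/K$. Then

$$\mathbb E\,\xi^2\xi'^2\le3/K^3,\qquad\mathbb E\xi^2\,\mathbb E\xi'^2+2(\mathbb E\,\xi\xi')^2\le3/K^2.$$

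We have $M_i^4\le\sum_j\sum_{j'\ne j''}\psi_i(j,j')^2\psi_i(j,j'')^2$. Expanding and using 4-wise independence gives, with $\ell=\ell_i$,

$$\mathbb E_{h_i}M_i^4\le\frac3K\sum_\sigma\phi_\ell(\sigma)^4+3\sum_{\sigma\ne\sigma'}\phi_\ell(\sigma)^2\phi_\ell(\sigma')^2\,\mathbf 1_{c(\sigma(x))=c(\sigma'(x))}.$$

Given $\ell$, the event in the last indicator has probability at most $g/q+1/K\le2/K$. Hence $\mathbb E[M_i^4\mid\ell]\le9\omega_\ell^4/K$. Jensen's inequality proves the first claim.

For the second claim, expanding the square gives

$$J^2\le\frac1{K^2}\sum_i\|\psi_i\|^2+\frac1{K^2}\sum_{i\ne i'}\Bigl(\sum_{j\ne c(F^*(x))}\|\psi_i(j,\cdot)\|^2\|\psi_{i'}(j,\cdot)\|^2\Bigr)^{1/2}.$$

Give the valid labels of $\ell$ the probabilities $\phi_\ell(\sigma)^2/\omega_\ell^2$, using any valid label if $\omega_\ell=0$. For lines $\ell,\ell'$ through $x$, draw their labels $\sigma,\sigma'$ independently and put

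$$\chi(x,\ell,\ell')=\Pr_{c,\sigma,\sigma'}\bigl[c(\sigma(x))=c(\sigma'(x))\ne c(F^*(x))\bigr].$$

By (10), independence of $h_i$ and $h_{i'}$, and Jensen's inequality,

$$\mathbb EJ^2\le1/K+\mathbb E\bigl[\omega_\ell\,\omega_{\ell'}\sqrt\chi\bigr],\tag{12}$$

where $\ell,\ell'$ are independent uniform lines through a uniform point $x$.

Let $\pi_x$ be the distribution of $\sigma(x)$ for a random line through $x$ and its random label. Let $P(x)$ be a most likely value other than $F^*(x)$. Averaging Lemma 10 over the labels gives

$$\mathbb E_x\sum_{z\ne F^*(x)}\pi_x(z)^2\le\mathbb E_x\,\pi_x(P(x))\le1/K.$$

Distinct values collide under $c$ with probability $1/K$. Therefore $\mathbb E\chi\le2/K$.

It remains to handle the weights in (12). Each point lies on $d_0=(q^m-1)/(q-1)$ lines. The point–line incidence matrix times its transpose is $(d_0-1)I+\mathbf 1\mathbf 1^T$. Its eigenvalues are $qd_0$, on the constants, and $d_0-1$. Consequently, any two real functions $f,f'$ on lines satisfy

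$$\mathbb E[f(\ell)f'(\ell')]\le\mathbb Ef\,\mathbb Ef'+q^{-1}(\mathbb Ef^2\,\mathbb Ef'^2)^{1/2}.$$

Put $\omega^+_\ell=\omega_\ell\mathbf 1_{\omega_\ell>K^{1/6}}$, so that $\mathbb E\omega^+_\ell\le K^{-1/6}$. Since $\chi\le1$,

$$\begin{aligned}\mathbb E\bigl[\omega_\ell\omega_{\ell'}\sqrt\chi\bigr]&\le K^{1/3}\,\mathbb E\sqrt\chi+2\,\mathbb E[\omega^+_\ell\omega_{\ell'}]\\&\le K^{1/3}\sqrt{2/K}+2K^{-1/6}+2/q.\end{aligned}$$

Together with (12), this proves the lemma. ∎

**Lemma 12.** *The operator $\mathcal A$ has $\alpha\ge\frac12-O(K^{-1/12})$, with an absolute implied constant.*

*Proof.* Let $H$ be a difference of two model images. At a fixed voxel write

$$H_v=\gamma(K,u_1,\dots,u_K)-\gamma'(K,u'_1,\dots,u'_K),\qquad\gamma,\gamma'\ge0.$$

Put $\bar\gamma=\max\{\gamma,\gamma'\}$, and define $b_i\ge0$ and $\lambda>0$ by

$$b_i^2=K(\gamma-\gamma')^2+\|\gamma u_i-\gamma'u'_i\|^2,\qquad\lambda^2=\frac{K(K+1)}{(K-1)(2K+1)}.$$

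Then $\sum_ib_i^2=\|H_v\|^2$. If $u_i\ne u'_i$, their inner product is nonpositive, so

$$b_i^2\ge(1-1/K)\bigl(K(\gamma-\gamma')^2+\gamma^2+\gamma'^2\bigr)\ge\bar\gamma^2/\lambda^2.\tag{13}$$

The last step minimizes over the smaller coefficient.

Suppose first that the two symbols are equal. We claim that, for every $i$,

$$|\langle\psi_i,\gamma u_i-\gamma'u'_i\rangle|\le\lambda b_i(\|\psi_i\|+M_i).$$

If $u_i\ne u'_i$, the inner product involves two different entries in one row of $\psi_i$, and the claim follows from (13). If $u_i=u'_i$, it follows from $|\gamma-\gamma'|\le b_i/\sqrt K\le\lambda b_i$.

Suppose next that the symbols differ. Then (13) holds for every $i$, so $\sqrt K\,\bar\gamma\le\lambda\|H_v\|$. One symbol differs from $c(F^*(x))$, and its generator has inner product at most $KJ$ in absolute value with $(\mathcal S\phi)_v$. For the other generator the bound is $\sqrt K\,\|(\mathcal S\phi)_v\|$.

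In both cases we obtain

$$|\langle(\mathcal S\phi)_v,H_v\rangle|\le\lambda\|H_v\|\Bigl(\|(\mathcal S\phi)_v\|+\Bigl(\sum_iM_i^2\Bigr)^{1/2}+\sqrt K\,J\Bigr).$$

Normalize $\phi$ as in Lemma 11 and sum over the voxels. The Cauchy–Schwarz and Minkowski inequalities, together with (11), give

$$|\langle\mathcal S\phi,H\rangle|\le\bigl(2^{-1/2}+O(K^{-1/12})\bigr)\|\mathcal S\phi\|\,\|H\|.$$

Thus the projection of $H$ onto the range of $\mathcal S$ has squared norm at most $(\frac12+O(K^{-1/12}))\|H\|^2$. Since $\mathcal AH$ is the complementary projection, the lemma follows. ∎

### B.6 Completion of the reduction

Choose $K$ so that Lemma 12 gives $\alpha\ge1/(2+\nu)$, and put $\tau_\nu=1/(22\sqrt K)$. Suppose $\|\hat X-X_0\|\le\tau_\nu\|X_0\|$; we may take $\hat X$ real. Compute $\hat\phi=\varsigma^{-1}\mathcal S^T\hat X$. Since $\|X_0\|^2=n(K^2+K-1)$, equation (11) gives

$$\mathbb E_\ell\|\hat\phi_\ell-\phi_\ell^*\|^2\le\tau_\nu^2\,\frac{K^2+K-1}{K-1}\le3K\tau_\nu^2<\frac1{160}.$$

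The largest entry of $\hat\phi_\ell$ identifies $\sigma_\ell^*$ whenever $\|\hat\phi_\ell-\phi_\ell^*\|<1/2$. It therefore does so on all but a fraction $1/40$ of the lines. A plurality vote at each point gives a table equal to $F^*$ outside a fraction $1/20$ of the points.

Fix any point $x$. On a random line through $x$, the expected fraction of errors among the other points is at most $1/10$. Hence at least three fifths of these lines contain at most $1+(q-1)/4<(q-g)/2$ errors. On such a line, the label closest to the table is $\sigma_\ell^*$. Exhaustive search over labels, followed by a majority vote, thus recovers $F^*(x)$. Lemma 9 then gives the solution of (8).

To decide satisfiability of a formula with $N_0$ variables, apply isolation and form (8). Discard the trial if some line has no valid label. Otherwise construct $(\mathcal A,Y)$, run the assumed recovery algorithm for its polynomial time bound, and decode as above. Accept only if the decoded assignment satisfies (8).

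An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability $\Omega(1/N_0)$ per trial, so $O(N_0)$ trials suffice. For a formula of length $N$ we have $s=O(\log N)$, and the total time is $2^{O_K(\log^5N)}$. ∎
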